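\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ap}{ap}

\title{Conservation of the Hamiltonian at local minima of finite radius
in optimal control problems with nonsmooth mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study the Hamiltonian along a $W^{1,1}$ local minimum of finite radius of an
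autonomous nonsmooth optimal control problem. Changes of time are in general not
admissible variations of such a minimum, and the Hamiltonian need not be
constant. For differential inclusions satisfying Clarke's pseudo-Lipschitz and
tempered growth conditions, we prove that the adjoint arc can be chosen so that
the Hamiltonian has approximate derivative zero almost everywhere. If the optimal
velocity is bounded and the inclusion is pseudo-Lipschitz around its cluster
points, this Hamiltonian is constant for every constant radius exceeding the
supremum $R_*$ of the gaps in the cluster sets of the velocity. Both conclusions
hold for nonsmooth mixed constraints when the optimal control is bounded and
calmness and the weak basic constraint qualification hold at its cluster points.
The threshold is sharp: for every bounded velocity and every radius below $R_*$,
constancy fails in some smooth autonomous problem in which time is adjoined as a
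state.

\medskip
\noindent{\bf Key Words.} optimal control, mixed constraint, differential
inclusion, stratified necessary conditions, constancy of the Hamiltonian, cluster
point.

\medskip
\noindent{\bf AMS subject classification:} 49K15, 49K21, 49J53.

\section{Introduction.}

The stratified necessary conditions of Clarke \cite{cl05} apply to an arc $x_*$
that is optimal only among nearby arcs with $|\dot x(t)-\dot x_*(t)|\le R(t)$.
The radius $R$ interpolates between weak and $W^{1,1}$ local minima. The theory
was carried over to mixed constraints by Clarke and de Pinho \cite{cp} and to
state constraints by Bettiol, Boccia and Vinter \cite{bbv}, and its Weierstrass
condition was sharpened by Ioffe \cite{io}. For autonomous problems, Li and Ye
\cite{ly} replaced the Mangasarian--Fromovitz condition by calmness and a weak
basic constraint qualification (WBCQ). For bounded velocities they require these
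only at the \emph{admissible cluster points} of the optimal arc. Later work on
degenerate mixed constraints includes \cite{bc,do,ly2,mo}.

The conclusions in \cite{ly} do not include the one usually associated with
autonomy, that the Hamiltonian $h(t)$ along the optimal arc is constant. For
nonsmooth data this is an independent necessary condition. It is known in great
generality for strong or $W^{1,1}$ local minima; see Clarke \cite{cl80}, Vinter
\cite{vi}, Dal Maso and Frankowska \cite{df}, and the extension by Palladino and
Vinter \cite{pv} to data of bounded variation in time. The standard proof, the
Erdmann transformation, varies the time variable. At a finite radius this is
legitimate when $R$ exceeds the local oscillation of $\dot x_*$. Otherwise
arbitrarily small changes of time may violate the radius and lower the cost
(Example \ref{ex:shift}). The conclusion can fail too, since it is classical that
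the second Weierstrass--Erdmann corner condition is not necessary for a weak
minimum. We therefore ask what remains of the conservation law at a finite
radius, and how large the radius must be for the whole law to hold. We know of no
earlier answer for measurable velocities.

Our first result, Theorem \ref{th:law}, adds a conclusion to Clarke's theorem for
autonomous inclusions, with no further hypothesis. The adjoint arc can be chosen
so that $h$ has \emph{approximate derivative zero almost everywhere}. This does
not follow from the Euler and Weierstrass conditions (Example \ref{ex:bang}), and
it does not prevent $h$ from being injective (Example \ref{ex:inj}).

Our second result shows that the cluster points decide whether $h$ must be
constant. Let $\dot x_*$ be bounded, let $R$ be constant, and let the inclusion be
pseudo-Lipschitz around the cluster points. Denote by $R_*$ the supremum, over
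all times $t$, of the largest gap in the set of cluster values of $\dot x_*$ at
$t$. Then $h$ is constant if $R>R_*$ (Corollary \ref{co:const}). Thus the gaps of
the cluster sets matter and their diameters do not. When these sets are
connected, every positive radius suffices. Theorem \ref{th:control} gives the
corresponding statement for mixed constraints and bounded optimal controls, under
WBCQ and calmness at the cluster points. Conversely, for every bounded velocity
and every $R<R_*$, constancy fails for some smooth problem with time adjoined as
a state (Theorem \ref{th:sharp}).

The proof uses an Erdmann transformation with several clocks. We cut the time
interval into measurable cells on which $\dot x_*$ varies little, and change time
within each cell separately. This respects the radius, but it alters the order in
which velocities from different cells are used. The main estimate, Proposition
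\ref{pr:rearr}, bounds the resulting error by the lag of each clock integrated
\emph{outside its own cell}. Separate clocks on consecutive intervals are
familiar from hybrid problems \cite{dk}, where no reordering occurs. The
penalization and the use of Ekeland's principle follow the usual pattern of
\cite{cl05,vi}. The assertion of the Weierstrass condition at all regular
velocities is Ioffe's refinement \cite{io}.

Section 2 collects the tools and proves the main estimate. Differential
inclusions are treated in Section 3 and mixed constraints in Section 4. Section 5
contains the converse results, and Section 6 concludes.

\section{Preliminaries and a rearrangement estimate}

We write $B$ for the open unit ball, $B(x,\rho)$ for the open ball with center
$x$ and radius $\rho$, $|A|$ for the Lebesgue measure of $A\subset[0,T]$, and
$A^c=[0,T]\setminus A$. An arc is an absolutely continuous function. For the
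limiting subdifferential $\partial^L$, the limiting normal cone $N^L$ and their
calculus, see \cite{mor,vi}.

\begin{defn}
Let $\Gamma:\R^n\rightrightarrows\R^n$ have closed graph $G$. A point
$(\bar x,\bar v)\in G$ is \emph{regular} if $\Gamma$ is pseudo-Lipschitz around
it, that is, if for some $\rho,k>0$
\begin{equation}\label{aubin}
\Gamma(x')\cap B(\bar v,\rho)\subset\Gamma(x)+k|x-x'|\bar B
\qquad\forall x,x'\in B(\bar x,\rho).
\end{equation}
\end{defn}

The regular points form a relatively open subset of $G$. By Mordukhovich's
criterion \cite[Theorem 4.10]{mor}, $(\bar x,\bar v)$ is regular if and only if
$(\omega,0)\in N^L_G(\bar x,\bar v)$ implies $\omega=0$. Moreover \eqref{aubin}
gives
\begin{equation}\label{slope}
(\omega,p)\in N^L_G(\bar x,\bar v)\ \Longrightarrow\ |\omega|\le k|p|.
\end{equation}
The next two propositions are standard.

\begin{proposition}\label{pr:normal}
Let $S$ be a closed set and $z\in S$.
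\begin{itemize}
\item[\rm(a)] If $d$ is the distance to $S$ in any norm, then
$\partial^Ld(z)\subset N^L_S(z)$.
\item[\rm(b)] Let $\Psi$ be locally Lipschitz and
$S'=\{(z',\Psi(z')):z'\in S\}$. If $(\zeta,\eta)\in N^L_{S'}(z,\Psi(z))$, then
$\zeta\in\partial^L\langle-\eta,\Psi\rangle(z)+N^L_S(z)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $\bar z$ is a point of $S$ nearest to $z'$, then
$d(z'+s-\bar z)\le d(z')$ for $s\in S$. So each proximal subgradient of $d$ at
$z'$ is a proximal normal to $S$ at $\bar z$. Let $z'\to z$.

(b) If $(\zeta,\eta)$ is a proximal normal, then for some $c$ the point $z$ is a
local minimum on $S$ of
$-\langle\zeta,\cdot\rangle-\langle\eta,\Psi\rangle+c|\cdot-z|^2$, and the sum
rule applies. The general case follows by taking limits.
\end{proof}

\begin{proposition}\label{pr:mp}
Let $(\bar z,\bar u)$ minimize $l(z(0),z(T))+\int_0^Tg_0(t,z,u)\,dt$ subject to
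\[
\dot z=g(t,u),\qquad u(t)\in W(t),\qquad (z(0),z(T))\in S.
\]
Assume that $l$ is locally Lipschitz, $S$ is closed, and $W$ is measurable,
compact valued and integrably bounded. Assume that $g,g_0$ are measurable in $t$
and locally Lipschitz in the other variables, and that $g_0(t,\cdot,u)$ is
Lipschitz with an integrable rank independent of $u\in W(t)$. Then there are
$\mu\in\{0,1\}$ and an arc $\psi$, not both zero, such that
\[
(\psi(0),-\psi(T))\in\mu\,\partial^Ll(\bar z(0),\bar z(T))
+N^L_S(\bar z(0),\bar z(T)).
\]
Moreover, with $\Lambda_t=\mu g_0(t,\cdot,\cdot)-\langle\psi(t),g(t,\cdot)\rangle$,
for almost every $t$ the point $\bar u(t)$ minimizes $\Lambda_t(\bar z(t),\cdot)$
on $W(t)$, and
\[
\dot\psi(t)\in\co\{\omega:(\omega,0)\in\partial^L\Lambda_t(\bar z(t),\bar u(t))
+\{0\}\times N^L_{W(t)}(\bar u(t))\}.
\]
\end{proposition}

\begin{proof}
Minimize $l+z^0(T)-z^0(0)$ over the trajectories of
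\[
(\dot z,\dot z^0,\dot z^1)\in\{(g(t,u),g_0(t,z,u),u):u\in W(t)\},
\]
with the endpoints of $z^0,z^1$ free. This inclusion is measurable in $t$ and
integrably Lipschitz in the state. By \cite[Theorem 7.4.1]{vi}, some nontrivial
multiplier satisfies the transversality condition, the Euler inclusion (in the
forms \eqref{tr} and \eqref{eu} below) and the global Weierstrass condition. The
adjoint arcs of $z^0$ and $z^1$ are the constants $-\mu$ and $0$. Now use
Proposition \ref{pr:normal}(b).
\end{proof}

We pass to the limit in Euler inclusions by the following \emph{closure
principle}, a consequence of weak compactness in $L^1$ and Mazur's lemma. Let
$p_j\to p$ uniformly, with $|\dot p_j|$ bounded by one integrable function.
Suppose that for almost every $t$ we have $\dot p_j(t)\in\co D_j(t)$ for large
$j$, where the sets $D_j(t)$ are bounded uniformly in $j$ and their outer limit
lies in $D(t)$. Then $p$ is an arc and $\dot p(t)\in\co D(t)$ a.e.

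We write $\ap\dot h(t)$ for the approximate derivative of a measurable function
$h$. It is the limit of $(h(s)-h(t))/(s-t)$ as $s\to t$ within a set of density
one at $t$. If $h$ agrees with an arc $q$ on a measurable set, then
$\ap\dot h=\dot q$ a.e.\ on that set.

\begin{defn}
Let $v$ be a bounded measurable function on $[0,T]$. Its \emph{cluster set}
$\C_v$ is the support of the image of Lebesgue measure under $t\mapsto(t,v(t))$,
and $\C_v(t)=\{w:(t,w)\in\C_v\}$. For a compact set $C$, let $\gap C$ be the
supremum of $\dist(C_1,C_2)$ over all partitions of $C$ into two nonempty sets,
with $\gap C=0$ for a singleton. The \emph{critical radius} of $v$ is
\[
R_*(v)=\sup_{t\in[0,T]}\gap\C_v(t).
\]
\end{defn}

The set $\C_v$ is the closure in measure of Dubovitskii and Milyutin (see
\cite{do}). It is compact, its sections are nonempty, and $v(t)\in\C_v(t)$ a.e.
Each of its points is a limit of points $(t_j,v(t_j))$ with $t_j$ in any
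prescribed set of full measure. In particular, the points of $\C_{\dot x_*}$ give
admissible cluster points in the sense of \cite[Definition 3.3]{ly}. If $\Psi$ is
continuous, the function $\Psi(t,v(t))$ has cluster sections $\Psi(t,\C_v(t))$.
For piecewise continuous $v$, the number $R_*(v)$ is the size of the largest
jump. If all sections are connected, then $R_*(v)=0$.

We now introduce the change of time. Let $A_1,A_2,\dots$ be finitely or countably
many disjoint sets of positive measure that cover almost all of $[0,T]$. We call
them \emph{cells} and single out $A_1,\dots,A_N$. A \emph{speed} is a positive
measurable function $\beta$, bounded above and away from zero, such that
$\int_{A_i}\beta=|A_i|$ for $i\le N$ and $\beta=1$ on the other cells. Put
\[
a_i(t)=|A_i\cap[0,t]|,\qquad b_i(t)=\int_{A_i\cap[0,t]}\beta,\qquad
\sigma_i=b_i-a_i .
\]
Modulo null sets, $a_i$ is an increasing measure preserving bijection of $A_i$
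onto $[0,|A_i|]$. Define $\pi_\beta$, which maps each cell onto itself, by
\[
a_i(\pi_\beta(s))=b_i(s)\qquad(s\in A_i).
\]
In the coordinate $a_i$ this is the increasing bi-Lipschitz homeomorphism of
$[0,|A_i|]$ with derivative $\beta$. Hence, for $g\in L^1$ and speeds
$\beta,\gamma$,
\begin{equation}\label{group}
\int_0^T(g\circ\pi_\beta)\,\beta=\int_0^Tg,\qquad
\pi_\gamma\circ\pi_\beta=\pi_{(\gamma\circ\pi_\beta)\beta}.
\end{equation}
For $\xi\in\R^n$ and $w\in L^1$ set
\[
x[\xi,w,\beta](t)=\xi+\int_0^tw\circ\pi_\beta^{-1}.
\]
For speeds with values in $[\frac12,2]$, this map is continuous from
$\R^n\times L^1\times L^1$ to $W^{1,1}$. Indeed, in the coordinates $a_i$,
convergence of the speeds implies uniform convergence of the inverse
homeomorphisms. Composition with these has norm at most $2$ on $L^1$, and
continuous functions are dense.

\begin{proposition}\label{pr:rearr}
Let $\hat k$ be an integrable function equal to a constant $k_i>0$ on each
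$A_i$. Let $|w|\le\hat k$ and let $\beta\le4$ be a speed. Put $x=x[\xi,w,\beta]$
and $y(s)=\xi+\int_0^s\beta w$. Then $x(T)=y(T)$ and
\begin{equation}\label{main}
\int_0^T\hat k(s)\,|x(\pi_\beta(s))-y(s)|\,\beta(s)\,ds
\le5\sum_{j=1}^Nk_j\int_{A_j^c}\hat k\,|\sigma_j| .
\end{equation}
\end{proposition}

\begin{proof}
Write $\pi=\pi_\beta$. Let $Y_j(c)$ be the integral of $w\circ\pi^{-1}$ over the
initial segment of $A_j$ of measure $c$. Then $Y_j$ is $k_j$-Lipschitz, and
\[
x(t)=\xi+\sum_jY_j(a_j(t)),\qquad y(s)=\xi+\sum_jY_j(b_j(s)).
\]
In particular $x(T)=y(T)$. For $s\in A_i$ the $i$th terms of $x(\pi(s))$ and
$y(s)$ coincide, so
\[
|x(\pi(s))-y(s)|\le\sum_{j\ne i}k_j|\sigma_j(s)|
+\sum_{j\ne i}k_j|a_j(\pi(s))-a_j(s)|.
\]
Denote the sum on the right of \eqref{main} by $\Sigma$, and note that
$\sigma_j=0$ for $j>N$. The first sum above contributes at most $4\Sigma$ to the
integral.

In the second sum, $|a_j(\pi(s))-a_j(s)|$ is the measure of the set of $t\in A_j$
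between $s$ and $\pi(s)$. For fixed $t$, the sets $\{s\in A_i:s\le t\}$ and
$\{s\in A_i:\pi(s)\le t\}$ are initial segments of $A_i$. Their measures with
respect to $\beta\,ds$ are $b_i(t)$ and $a_i(t)$, so their symmetric difference
has measure $|\sigma_i(t)|$. By Fubini's theorem,
\[
\int_{A_i}|a_j(\pi(s))-a_j(s)|\,\beta(s)\,ds=\int_{A_j}|\sigma_i(t)|\,dt.
\]
Multiplying by $k_ik_j$ and summing over $i\ne j$ gives exactly $\Sigma$.
\end{proof}

\section{Autonomous differential inclusion problem}

Consider the problem
\begin{align*}
(P_I)\qquad\min\quad&f(x(0),x(T))\\
\text{s.t.}\quad&\dot x(t)\in\Gamma(x(t))\quad\text{a.e. }t\in[0,T],\\
&(x(0),x(T))\in E,
\end{align*}
where $f$ is locally Lipschitz and both $E$ and the graph $G$ of $\Gamma$ are
closed. Let $R:[0,T]\to(0,\infty]$ be measurable and let $P$ be an orthogonal
projection of $\R^n$. A feasible arc $x_*$ is a \emph{$W^{1,1}$ local minimum of
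radius $R(\cdot)$} if it is optimal among the feasible arcs in some $W^{1,1}$
neighborhood of $x_*$ that satisfy
\begin{equation}\label{radius}
|P(\dot x(t)-\dot x_*(t))|\le R(t)\quad\text{a.e.}
\end{equation}
The usual notion has $P=I$; other projections are needed in Section 4. For a
number $\lambda_0$ and an arc $p$ we consider the transversality condition
\begin{equation}\label{tr}
(p(0),-p(T))\in\lambda_0\partial^Lf(x_*(0),x_*(T))+N^L_E(x_*(0),x_*(T)),
\end{equation}
the Euler inclusion
\begin{equation}\label{eu}
\dot p(t)\in\co\{\omega:(\omega,p(t))\in N^L_G(x_*(t),\dot x_*(t))\}
\quad\text{a.e.},
\end{equation}
and the Hamiltonian $h(t)=\langle p(t),\dot x_*(t)\rangle$.

We first work under hypotheses whose constants are fixed on each cell.

\begin{defn}
A \emph{frame} for $x_*$ consists of cells $A_i$, compact sets
$Q_i\subset\R^n$ and positive numbers $\delta_i,k_i,\rho$ with
\[
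\sum_ik_i|A_i|<\infty,\qquad D:=\sup_i\frac{\diam Q_i}{\delta_i}<\infty.
\]
With $Q_i^+=Q_i+\delta_iB$, we require for all $t\in A_i$ and
$x,x'\in B(x_*(t),\rho)$:
\begin{itemize}
\item[(F1)] $\dot x_*(t)\in\operatorname{int}Q_i$ and
$\Gamma(x)\cap Q_i\ne\emptyset$;
\item[(F2)] $\Gamma(x')\cap Q_i^+\subset\Gamma(x)+k_i|x-x'|\bar B$;
\item[(F3)] $|P(v-\dot x_*(t))|\le R(t)$ and $|v|<k_i$ for all $v\in Q_i^+$.
\end{itemize}
\end{defn}

\begin{proposition}\label{pr:frame}
Let $x_*$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$ for $(P_I)$, and let
$A_1,\dots,A_N$ be finitely many cells of a frame for $x_*$. Then there are
$\lambda_0\ge0$ and an arc $p$ with $\lambda_0+\|p\|_\infty=1$ such that
\eqref{tr} and \eqref{eu} hold,
\begin{equation}\label{wq}
\langle p(t),v\rangle\le h(t)\qquad\forall v\in\Gamma(x_*(t))\cap Q_i,
\quad\text{a.e. }t\in A_i,
\end{equation}
for every $i$, and $\ap\dot h=0$ a.e.\ on $A_1\cup\dots\cup A_N$.
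\end{proposition}

\begin{proof}
By (F3), $\delta_i\le k_i$. After multiplying all $k_i$ by one constant we may
assume that $\delta_i\le\rho k_i$. Let $\hat k=k_i$ on $A_i$.

\emph{Step 1: a penalty function.} Define
\[
d_i(x,v)=\min_{(x',v')\in G}\{k_i|x-x'|+|v-v'|\},\qquad
L_i(x,v)=\dist(v,Q_i)+2d_i(x,v),
\]
and $L(t,\cdot,\cdot)=L_i$ for $t\in A_i$. The function $L_i\ge0$ is Lipschitz
of rank $2k_i$ in $x$ and $3$ in $v$. It vanishes when $v\in\Gamma(x)\cap Q_i$.

Put $c=1/(1+D)$. Let $t\in A_i$, $|x-x_*(t)|<\rho/2$ and
$v\notin\Gamma(x)\cap Q_i^+$. We claim that
\begin{equation}\label{descent}
L_i(x,w)\le L_i(x,v)-c|w-v|\quad\text{for some }w\in Q_i^+,\ w\ne v.
\end{equation}
If $L_i(x,v)\ge\delta_i$, take any $w\in\Gamma(x)\cap Q_i$. Then $L_i(x,w)=0$ and
\[
|w-v|\le\dist(v,Q_i)+\diam Q_i\le(1+D)L_i(x,v).
\]
If $L_i(x,v)<\delta_i$, then $v\in Q_i^+$, so $v\notin\Gamma(x)$. A point
$(x',v')$ realizing $d_i(x,v)$ has $|x'-x|<\rho/2$ and $v'\in Q_i^+$. By (F2)
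there is $w\in\Gamma(x)$ with $|w-v|\le d_i(x,v)$, and
\[
L_i(x,w)=\dist(w,Q_i)\le L_i(x,v)-d_i(x,v)\le L_i(x,v)-|w-v|.
\]
This also shows $w\in Q_i^+$, and proves the claim.

\emph{Step 2: Ekeland's principle.} For $\e>0$ put
\begin{align*}
l_\e&=\max\{f-f(x_*(0),x_*(T))+\e^2,\ \dist(\cdot,E)\},\\
J_\e(x)&=l_\e(x(0),x(T))+\int_0^TL(t,x,\dot x)\,dt .
\end{align*}
Let $X$ be the set of triples $(\xi,w,\beta)$ in which $|w|\le\hat k$ and $\beta$
is a speed with values in $[\frac12,2]$. It is closed in
$\R^n\times L^1\times L^1$, which we give the sum norm. The function
$J_\e(x[\xi,w,\beta])$ is continuous and nonnegative on $X$, and it equals $\e^2$
at $(x_*(0),\dot x_*,1)$. Ekeland's principle gives a triple
$(\xi_\e,w_\e,\beta_\e)$ within distance $\e$ of this point that minimizes the
function plus $\e$ times the distance to $(\xi_\e,w_\e,\beta_\e)$. Write
\[
x_\e=x[\xi_\e,w_\e,\beta_\e],\qquad\pi_\e=\pi_{\beta_\e},\qquad
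\tilde\beta_\e=\beta_\e\circ\pi_\e^{-1}.
\]
As $\e\to0$, we have $x_\e\to x_*$ in $W^{1,1}$ and $\tilde\beta_\e\to1$ in
$L^1$.

\emph{Step 3: a problem with $N$ clocks.} Let $\xi\in\R^n$, $|w|\le\hat k$, and
let $\gamma$ be a speed with $\frac12\le\gamma\tilde\beta_\e\le2$. Then
$\gamma\le4$. By \eqref{group}, the triple
$(\xi,w\circ\pi_\e,(\gamma\circ\pi_\e)\beta_\e)$ belongs to $X$ and generates the
arc $x=x[\xi,w,\gamma]$. Its distance to $(\xi_\e,w_\e,\beta_\e)$ is at most
\[
|\xi-\xi_\e|+2\|w-\dot x_\e\|_1+\|\gamma-1\|_1.
\]
Since $\pi_\gamma$ preserves the cells,
\[
\int_0^TL(t,x,\dot x)\,dt=\int_0^T\gamma(s)L(s,x(\pi_\gamma(s)),w(s))\,ds .
\]
We use Proposition \ref{pr:rearr} to replace $x\circ\pi_\gamma$ by
$y=\xi+\int\gamma w$. It follows that
$(y,\sigma,w,\gamma)=(x_\e,0,\dot x_\e,1)$ minimizes
\begin{align*}
&l_\e(y(0),y(T))+\e|y(0)-\xi_\e|\\
&\quad+\int_0^T\Big\{\gamma L(t,y,w)
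+10\hat k\sum_{j\le N}k_j1_{A_j^c}|\sigma_j|
+2\e|w-\dot x_\e|+\e|\gamma-1|\Big\}dt
\end{align*}
subject to
\[
\dot y=\gamma w,\qquad\dot\sigma_j=(\gamma-1)1_{A_j},\qquad
\sigma_j(0)=\sigma_j(T)=0\qquad(j\le N).
\]
The control constraints are $|w|\le\hat k$, together with
$\frac12\le\gamma\tilde\beta_\e\le2$ on $A_1,\dots,A_N$ and $\gamma=1$ elsewhere.

Apply Proposition \ref{pr:mp}, writing $\psi=(p_\e,-q_\e)$. For small $\e$, each
$A_i$ with $i\le N$ contains a set of positive measure on which
$\frac12<\tilde\beta_\e<2$. There $\gamma=1$ is an interior value. If $\mu=0$,
then $p_\e=0$ and $q_\e$ is constant, and minimization in $\gamma$ gives
$q_\e=0$, which is impossible. So $\mu=1$.

The function $(\gamma-1)(L_i(y,w)-\langle p_\e(t),w\rangle)$ is strictly
differentiable wherever $\gamma=1$, with zero partial derivatives in $(y,w)$. The
sum rule therefore gives, almost everywhere,
\begin{equation}\label{bounds}
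|\dot p_\e|\le2\hat k,\qquad|\dot q_{\e,j}|\le10k_j\hat k\,1_{A_j^c},
\end{equation}
and, on $A_i\cap\{|\dot x_\e|<k_i\}$,
\begin{equation}\label{eue}
\dot p_\e\in\co\{\omega:(\omega,p_\e)\in\partial^LL_i(x_\e,\dot x_\e)
+\{0\}\times2\e\bar B\}.
\end{equation}
Minimization in $w$ gives, a.e.\ on $A_i$ and for all $|w|\le k_i$,
\begin{equation}\label{we}
\langle p_\e,w-\dot x_\e\rangle\le L_i(x_\e,w)-L_i(x_\e,\dot x_\e)
+2\e|w-\dot x_\e|.
\end{equation}
Minimization in $\gamma$ gives, for $i\le N$ and a.e.\ on
$A_i\cap\{\frac12<\tilde\beta_\e<2\}$,
\begin{equation}\label{he}
|\langle p_\e,\dot x_\e\rangle-L_i(x_\e,\dot x_\e)-q_{\e,i}|\le\e .
\end{equation}
Finally let $z_\e=(x_\e(0),x_\e(T))$. By the rule for subgradients of a maximum,
\begin{equation}\label{tre}
(p_\e(0),-p_\e(T))\in\lambda_\e\partial^Lf(z_\e)
+(1-\lambda_\e)\partial^L\dist(\cdot,E)(z_\e)+\e\bar B,
\end{equation}
where $\lambda_\e\in[0,1]$, and $\lambda_\e=1$ if $\dist(z_\e,E)<l_\e(z_\e)$.

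\emph{Step 4: nontriviality.} Let $\e$ be small. Suppose first that
$\dot x_\e\notin\Gamma(x_\e)\cap Q_i^+$ on a subset of positive measure of some
$A_i$. Then \eqref{descent} and \eqref{we} give $\|p_\e\|_\infty\ge c-2\e$.

Otherwise $x_\e$ is a trajectory of $\Gamma$, and it satisfies \eqref{radius} by
(F3). The optimality of $x_*$ then forces $l_\e(z_\e)>0$. So either
$\lambda_\e=1$, or $z_\e\notin E$ and the subgradient of the distance in
\eqref{tre} is a unit vector. In either case
$1-\lambda_\e\le2\|p_\e\|_\infty+K_f\lambda_\e+\e$, where $K_f$ is a local
Lipschitz rank of $f$. Thus $\lambda_\e+\|p_\e\|_\infty$ is bounded away from
zero.

\emph{Step 5: passage to the limit.} Choose a sequence $\e\to0$ along which
$\dot x_\e\to\dot x_*$ and $\tilde\beta_\e\to1$ a.e. By \eqref{bounds},
\eqref{tre} and \eqref{he}, the arcs $p_\e,q_\e$ are bounded and equicontinuous.
We may assume that they converge uniformly to arcs $p,q$ and that
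$\lambda_\e\to\lambda_0$. By Step 4, $\lambda_0+\|p\|_\infty>0$.

For $t\in A_i$ we have $|\dot x_*(t)|<k_i$, and $L_i=2d_i$ near
$(x_*(t),\dot x_*(t))$. Hence \eqref{eue}, the closure principle and Proposition
\ref{pr:normal}(a) give \eqref{eu}. Conditions \eqref{tr} and \eqref{wq} follow
from \eqref{tre} and \eqref{we}. For $i\le N$, \eqref{he} gives $h=q_i$ a.e.\ on
$A_i$. The bounds \eqref{bounds} persist in the limit, so $\dot q_i=0$ a.e.\ on
$A_i$. Therefore $\ap\dot h=0$ a.e.\ on $A_i$. It remains to normalize
$(\lambda_0,p)$.
\end{proof}

Our general hypothesis is the following.
\begin{itemize}
\item[(H)] There are $\rho>0$, $\theta\in(0,1)$ and positive integrable functions
$k$ and $r\le R$ such that, for almost every $t$ and all
$x,x'\in B(x_*(t),\rho)$,
\begin{gather*}
\Gamma(x')\cap B(\dot x_*(t),r(t))\subset\Gamma(x)+k(t)|x-x'|\bar B,\\
\Gamma(x)\cap\bar B(\dot x_*(t),\theta r(t))\ne\emptyset .
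\end{gather*}
\end{itemize}
The pseudo-Lipschitz and tempered growth conditions of radius $R(\cdot)$
(\cite{cl05}, \cite[Definitions 3.1 and 3.2]{ly}) imply (H). They also make
$(x_*(t),v)$ regular for all $v\in\Gamma(x_*(t))\cap B(\dot x_*(t),R(t))$. So for
autonomous inclusions the next theorem contains Clarke's theorem as stated in
\cite[Theorem 3.1]{ly}. The new conclusion is \eqref{law}.

\begin{thm}\label{th:law}
Let $x_*$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$ for $(P_I)$, and
assume {\rm(H)}. Then there are $\lambda_0\in\{0,1\}$ and an arc $p$, with
$(\lambda_0,p(t))\ne0$ for all $t$, that satisfy \eqref{tr}, \eqref{eu} and the
following two conditions. For almost every $t$,
\begin{equation}\label{wr}
(x_*(t),v)\text{ regular},\quad|P(v-\dot x_*(t))|<R(t)
\quad\Longrightarrow\quad\langle p(t),v\rangle\le h(t),
\end{equation}
and
\begin{equation}\label{law}
\ap\dot h(t)=0 .
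\end{equation}
\end{thm}

\begin{proof}
\emph{A basic frame.} Put $\eta=(1-\theta)/4$ and $m=1+k+r+|\dot x_*|$. After
discarding a null set, divide $[0,T]$ into countably many cells $A_i$ on which,
for suitable constants $v_i,r_i,k_i$,
\[
r_i\le r(t)\le(1+\eta)r_i,\qquad|\dot x_*(t)-v_i|\le\eta r_i,\qquad
k_i/2\le m(t)\le k_i.
\]
By cutting each cell into finitely many short pieces, we also arrange that
\begin{equation}\label{short}
|x_*(s)-x_*(t)|<\min\{\rho,\eta r_i/k_i\}\qquad(s,t\in A_i).
\end{equation}
Let $Q_i=\bar B(v_i,(\theta+2\eta)r_i)$ and $\delta_i=\eta r_i$. For $t\in A_i$,
\[
\bar B(\dot x_*(t),\theta r(t))\subset Q_i\subset Q_i^+\subset
B(\dot x_*(t),r(t)),
\]
so these data form a frame.

\emph{Larger frames.} Consider the countably many triples $(i,V,\nu)$, where $V$
is a closed ball with rational center and radius and $\nu$ is a positive integer.
Let $A(i,V,\nu)$ be the set of $t\in A_i$ such that
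\begin{gather*}
\Gamma(x')\cap(V+\nu^{-1}B)\subset\Gamma(x)+\nu|x-x'|\bar B
\qquad\forall x,x'\in B(x_*(t),\nu^{-1}),\\
|P(v-\dot x_*(t))|\le R(t)\qquad\forall v\in V+\nu^{-1}B .
\end{gather*}
The first condition defines a closed set of times and the second a measurable
one. If $t\in A_i$ and $v$ satisfies the premise of \eqref{wr}, then
$t\in A(i,V,\nu)$ and $v\in V$ for some $V$ and $\nu$.

Enumerate the triples and fix $j$. Subdivide the cells according to the first $j$
sets $A(i,V,\nu)$. On each resulting piece, add to $Q_i$ the balls $V$ of those
among the first $j$ triples whose set contains the piece. Only finitely many
cells are affected. So we again have a frame after decreasing $\rho$ and, on the
affected pieces, decreasing $\delta_i$ and increasing $k_i$.

Apply Proposition \ref{pr:frame} to this frame and to the pieces of
$A_1,\dots,A_j$ (of all cells, if there are fewer than $j$). We obtain
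multipliers $(\lambda_j,p_j)$ with Hamiltonians $h_j$. By \eqref{slope},
$|\dot p_j|\le k|p_j|\le k$. Along a subsequence, $\lambda_j\to\lambda_0$ and
$p_j\to p$ uniformly, with $\lambda_0+\|p\|_\infty=1$. The limit satisfies
\eqref{tr}, \eqref{wr} and, by the closure principle, \eqref{eu}. Since
$|\dot p|\le k|p|$, the pair $(\lambda_0,p(t))$ never vanishes.

\emph{Proof of \eqref{law}.} Fix a cell $A_i$ of the basic frame, and remove from
it a null set so that $\dot x_*\in\Gamma(x_*)$ and \eqref{wq} hold there for all
$p_j$. Let $s,t\in A_i$. By (H) and \eqref{short}, there is
$w\in\Gamma(x_*(s))\cap Q_i$ with $|w-\dot x_*(t)|\le k_i|x_*(s)-x_*(t)|$. Then
\[
h_j(s)\ge\langle p_j(s),w\rangle
\ge h_j(t)-k_i|p_j(s)-p_j(t)|-k_i|x_*(s)-x_*(t)|.
\]
By symmetry, $h_j$ is $k_i$-Lipschitz on $A_i$ for the metric $|\int_s^tm|$.
Extend it to a function $g_j$ on $[0,T]$ with the same property. Then $g_j$ is an
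arc with $|\dot g_j|\le k_im$, and for $j\ge i$ we have
$\dot g_j=\ap\dot h_j=0$ a.e.\ on $A_i$. Consequently
\[
|h_j(t)-h_j(s)|\le k_i\int_{[s,t]\setminus A_i}m\qquad(s,t\in A_i,\ s<t).
\]
This inequality passes to the limit $h$. It gives $\ap\dot h(t)=0$ at each
density point $t\in A_i$ that is a Lebesgue point of $m1_{A_i^c}$, hence a.e.\ on
$A_i$. Finally, rescale the multiplier if $\lambda_0>0$.
\end{proof}

We turn to the setting of \cite[Theorem 3.3]{ly}, where regularity is assumed
only at cluster points.

\begin{thm}\label{th:cluster}
Let $x_*$ be a $W^{1,1}$ local minimum of constant radius $R$ for $(P_I)$. Assume
that $\dot x_*$ is bounded and that $(x_*(t),v)$ is regular for every
$(t,v)\in\C:=\C_{\dot x_*}$. Then {\rm(H)} holds, and every multiplier as in
Theorem \ref{th:law} has the following properties, where
$H(t)=\{\langle p(t),v\rangle:v\in\C(t)\}$.
\begin{itemize}
\item[\rm(a)] For each $R'\in(0,R)$ there is $K$ such that
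\[
|\langle p(t),v\rangle-\langle p(s),w\rangle|\le K|t-s|
\]
whenever $(t,v),(s,w)\in\C$ and $|P(v-w)|\le R'$.
\item[\rm(b)] $H(t)$ is a singleton if $\gap P\C(t)<R$, and also if
$\Gamma(x_*(t))$ is convex.
\item[\rm(c)] The Hamiltonian changes only through jumps: on every interval $I$,
\[
\operatorname*{ess\,sup}_Ih-\operatorname*{ess\,inf}_Ih
\le\sum_{t\in I}\diam H(t).
\]
\end{itemize}
\end{thm}

\begin{proof}
By compactness, \eqref{aubin} holds with the same $\rho,k$ at all points
$(x_*(t),v)$ with $(t,v)\in\C$. So (H) holds with $r=\min\{\rho,R\}$,
$\theta=\frac12$, and $\min\{\rho,r/(2k)\}$ in place of $\rho$. Both $x_*$ and
$p$ are Lipschitz.

We first show that, for \emph{every} $(t,v)\in\C$,
\begin{equation}\label{wall}
(x_*(t),w)\text{ regular},\quad|P(w-v)|<R\quad\Longrightarrow\quad
\langle p(t),w\rangle\le\langle p(t),v\rangle .
\end{equation}
Choose times $t_j\to t$ at which \eqref{wr} holds and $\dot x_*(t_j)\to v$. By
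regularity there are $w_j\in\Gamma(x_*(t_j))$ with $w_j\to w$. For large $j$ they
satisfy the premise of \eqref{wr} at $t_j$, and \eqref{wall} follows in the
limit.

(a) Since $\C$ is bounded, it suffices to treat small $|t-s|$. There is
$w'\in\Gamma(x_*(t))$ with $|w'-w|\le k|x_*(t)-x_*(s)|$. If $|t-s|$ is below a
threshold independent of the two points, then $(x_*(t),w')$ is regular and
$|P(w'-v)|<R$. By \eqref{wall},
\[
\langle p(t),v\rangle\ge\langle p(t),w'\rangle\ge\langle p(s),w\rangle-K|t-s|.
\]
Exchanging the two points gives (a).

(b) By \eqref{wall}, $\langle p(t),v\rangle=\langle p(t),w\rangle$ whenever
$v,w\in\C(t)$ and $|Pv-Pw|<R$. So on $\C(t)$ this value is a function of $Pv$
whose distinct level sets are at least $R$ apart. If $\gap P\C(t)<R$, there is
only one level set. Next, the regular points are relatively open in $G$, so
\eqref{wall} makes each $v\in\C(t)$ a local maximum of
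$\langle p(t),\cdot\rangle$ on $\Gamma(x_*(t))$. If this set is convex, all these
maxima are global.

(c) Cover $\C$ by finitely many sets on which $v$ varies by at most $R'$. By (a)
and Lipschitz extension, there are Lipschitz functions $g_1,\dots,g_l$ on $[0,T]$
with $H(t)\subset\{g_1(t),\dots,g_l(t)\}$ for all $t$. Let
$Z_j=\{t:H(t)=\{g_j(t)\}\}$. Since $h(t)\in H(t)$ a.e., \eqref{law} gives
$\dot g_j=0$ a.e.\ on $Z_j$. Hence $g_j(Z_j)$ is a null set.

The map $t\mapsto\co H(t)$ is upper semicontinuous with nonempty connected
values, so $\bigcup_{t\in I}\co H(t)$ is an interval. It contains $h(t)$ for
almost every $t\in I$. Up to the null sets $g_j(Z_j)$, it is covered by the
nondegenerate intervals $\co H(t)$, $t\in I$. If the sum in (c) is finite, there
are only countably many of these, and the inequality follows.
\end{proof}

Parts (b) and (c) give the conservation law.

\begin{corollary}\label{co:const}
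Under the assumptions of Theorem \ref{th:cluster}, the Hamiltonian $h$ of that
theorem is almost everywhere equal to a constant if $R>R_*(P\dot x_*)$. If all
the sets $\Gamma(x_*(t))$ are convex, this is true for every $R>0$.
\end{corollary}

\section{Optimal control with a mixed constraint}

Consider the autonomous problem
\begin{align*}
(P_c)\qquad\min\quad&\int_0^TF(x(t),u(t))\,dt+f(x(0),x(T))\\
\text{s.t.}\quad&\dot x(t)=\phi(x(t),u(t))\quad\text{a.e.},\\
&\Phi(x(t),u(t))\in\Omega,\quad u(t)\in U\quad\text{a.e.},\\
&(x(0),x(T))\in E,
\end{align*}
where $F,f,\phi,\Phi$ are locally Lipschitz and $\Omega,U,E$ are closed.
Following \cite{ly}, an admissible pair $(x_*,u_*)$ is a $W^{1,1}$ local minimum
of radius $R$ if it is optimal among the admissible pairs with $x$ in some
$W^{1,1}$ neighborhood of $x_*$ and $|\dot x-\dot x_*|\le R$ a.e. Let
\[
M(y)=\{(x,u):u\in U,\ \Phi(x,u)+y\in\Omega\}.
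\]
The map $M$ is \emph{calm} at $(0,x,u)$ if there is $\kappa$ such that
$\dist(z,M(0))\le\kappa|y|$ for all small $y$ and all $z\in M(y)$ near $(x,u)$.
In that case
\begin{equation}\label{calm}
N^L_{M(0)}(x,u)\subset\mathcal N(x,u):=
\bigcup_{\lambda\in N^L_\Omega(\Phi(x,u))}
\partial^L\langle\lambda,\Phi\rangle(x,u)+\{0\}\times N^L_U(u);
\end{equation}
see \cite[Proposition 3.4]{ioo} and the proof of \cite[Proposition 2.3]{ly}. The
WBCQ at $(x,u)$ states that $(\alpha,0)\in\mathcal N(x,u)$ implies $\alpha=0$. We
call a point of $M(0)$ \emph{qualified} if both calmness and the WBCQ hold there.

\begin{thm}\label{th:control}
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum of constant radius $R$ for $(P_c)$.
Assume that $u_*$ is bounded and that $(x_*(t),u)$ is qualified for every
$(t,u)\in\C_{u_*}$. Then there are $\lambda_0\in\{0,1\}$ and an arc $p$, with
$(\lambda_0,p(t))\ne0$ for all $t$, that satisfy \eqref{tr} and, almost
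everywhere,
\begin{equation}\label{euc}
\dot p(t)\in\co\big\{\omega:(\omega,0)\in
\partial^L\{\lambda_0F-\langle p(t),\phi\rangle\}(x_*(t),u_*(t))
+\mathcal N(x_*(t),u_*(t))\big\}.
\end{equation}
Moreover the Hamiltonian
$h(t)=\langle p(t),\dot x_*(t)\rangle-\lambda_0F(x_*(t),u_*(t))$ has the
following properties.
\begin{itemize}
\item[\rm(a)] For almost every $t$,
$\langle p(t),\phi(x_*(t),u)\rangle-\lambda_0F(x_*(t),u)\le h(t)$ whenever
$(x_*(t),u)$ is qualified and $|\phi(x_*(t),u)-\dot x_*(t)|<R$.
\item[\rm(b)] $\ap\dot h=0$ a.e.
\item[\rm(c)] For each $R'\in(0,R)$ there is $K$ such that
$|h(t)-h(s)|\le K|t-s|$ for all $s,t$ outside a null set with
$|\dot x_*(t)-\dot x_*(s)|\le R'$.
\item[\rm(d)] $h$ is a.e.\ constant on every interval on which
$\gap\C_{\dot x_*}(t)<R$ for all $t$. In particular, it is a.e.\ constant on
$[0,T]$ if $R>R_*(\dot x_*)$.
\end{itemize}
\end{thm}

\begin{proof}
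Introduce states $x^0$ and $z$ with free endpoints, the cost
$f(x(0),x(T))+x^0(T)-x^0(0)$, and
\[
\Gamma(x,x^0,z)=\{(\phi(x,u),F(x,u),u):(x,u)\in M(0)\}.
\]
Since $u$ is kept as a component of the velocity, the graph of $\Gamma$ is closed
and each trajectory determines its control $u=\dot z$. Let $P$ be the projection
onto the first component. The arc generated by $(x_*,u_*)$ is then a $W^{1,1}$
local minimum of radius $R$ for the resulting problem $(P_I)$. Its velocity is
bounded, with cluster sections
\[
\C(t)=\{(\phi(x_*(t),u),F(x_*(t),u),u):u\in\C_{u_*}(t)\},
\qquad P\C(t)=\C_{\dot x_*}(t).
\]

Every limiting normal to the graph has state component of the form
$(\omega,0,0)$. If its velocity component is $(p,p^0,0)$, Proposition
\ref{pr:normal}(b) gives
\[
(\omega,0)\in\partial^L\{-p^0F-\langle p,\phi\rangle\}(x,u)+N^L_{M(0)}(x,u).
\]
Taking $(p,p^0)=0$ and using \eqref{calm}, we see that qualified points give
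regular points of the graph. So Theorems \ref{th:law} and \ref{th:cluster} apply.
The adjoint arcs of $x^0$ and $z$ are constant, and by transversality they equal
$-\lambda_0$ and $0$. The last display and \eqref{calm} turn \eqref{eu} into
\eqref{euc}, and the Hamiltonian of the inclusion is $h$. Assertions (a) and (b)
follow from \eqref{wr} and \eqref{law}, and (c) and (d) from Theorem
\ref{th:cluster}.
\end{proof}

\noindent{\bf Remark.} In \cite{cp} the radius bounds $|u-u_*|$. To cover that
notion, let $P$ be the projection onto the last component. The distances in (a)
and (c) are then measured between controls, and the threshold is $R_*(u_*)$.

\medskip
Condition (b) can carry information when the Euler and Weierstrass conditions
carry none.

\begin{example}\label{ex:bang}
Let $g:\R\to\R$ be Lipschitz with $g'=\pm1$ a.e., each sign occurring with
positive measure in every interval. Minimize $\int_0^1g(x)\,dt$ subject to
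$\dot x=u\in[1,3]$, $x(0)=0$ and $x(1)=2$. Since
$\co\partial^Lg\equiv[-1,1]$, every admissible pair satisfies the
transversality, Euler and global Weierstrass conditions with $p=0$ and
$\lambda_0=1$.

Now take a local minimum of any positive radius, and suppose that
$A=\{t:1<u_*(t)<3\}$ has positive measure. By Theorem \ref{th:control}(a), $p=0$
a.e.\ on $A$. Hence $\lambda_0=1$ and $h=-g\circ x_*$ a.e.\ on $A$. As $x_*$ is
bi-Lipschitz, $|\ap\dot h|=u_*\ge1$ a.e.\ on $A$, which contradicts (b). So every
local minimum of positive radius is bang-bang.
\end{example}

\section{Sharpness of the results}

Let $v:[0,T]\to\R^n$ be bounded and measurable. Consider the autonomous problem
\begin{align*}
(P_F)\qquad\min\quad&\int_0^TF(\tau(t),u(t))\,dt\\
\text{s.t.}\quad&\dot\tau=1,\quad\dot x=u,\quad\tau(0)=0,\quad x(0)=0 .
\end{align*}
It has no mixed constraint, so all points are qualified. The control $v$
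generates an arc with velocity $(1,v)$ and critical radius $R_*(v)$. Any
multiplier that satisfies nontriviality, \eqref{tr} and \eqref{euc} along this
arc has $p_x\equiv0$, $p_\tau(T)=0$ and $\lambda_0=1$. Its Hamiltonian is
\begin{equation}\label{hf}
h(t)=p_\tau(t)-F(t,v(t)).
\end{equation}

Part (a) below shows that the threshold in Theorem \ref{th:control}(d) cannot be
lowered for any $v$. Part (b) shows that, up to an arbitrarily small change of
radius, properties (b) and (c) of that theorem are the only restrictions on the
Hamiltonian.

\begin{thm}\label{th:sharp}
Let $v$ be bounded and measurable.
\begin{itemize}
\item[\rm(a)] Let $0<R<R_*(v)$. There is $F\in C^\infty$ such that $v$ gives a
minimum of radius $R$ for $(P_F)$, and no multiplier satisfying nontriviality,
\eqref{tr} and \eqref{euc} has an a.e.\ constant Hamiltonian.
\item[\rm(b)] Let $0<R<R'<\infty$. Let $h_0$ be bounded and measurable on a set
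$S\subset[0,T]$ of full measure, with $\ap\dot h_0=0$ a.e. Suppose that
$|h_0(t)-h_0(s)|\le K|t-s|$ whenever $s,t\in S$ and $|v(t)-v(s)|\le R'$. Then
there is a Lipschitz $F$ such that $v$ gives a minimum of radius $R$ for $(P_F)$,
and every multiplier as in Theorem \ref{th:control} has $h=h_0$ a.e.
\end{itemize}
\end{thm}

\begin{proof}
In both parts we arrange that, for almost every $t$,
\begin{equation}\label{pointwise}
F(t,u)\ge F(t,v(t))\qquad\text{if }|u-v(t)|\le R .
\end{equation}
This makes $v$ a minimum of radius $R$.

(a) Choose $\bar t$, $\eta>0$ and a partition of $\C_v(\bar t)$ into nonempty
sets $C_1,C_2$ with $\dist(C_1,C_2)>R+3\eta$. Since $\C_v$ is compact, there is
$\delta>0$ such that $\dist(v(t),C_1\cup C_2)<\eta$ for almost every $t$ with
$|t-\bar t|<\delta$. Take a smooth $\chi\ge0$ supported in
$(\bar t-\delta,\bar t+\delta)$ with $\chi(\bar t)=1$. Take a smooth
$\psi:\R^n\to[0,1]$ that vanishes on $C_1+\eta B$ and equals $1$ outside
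$C_1+2\eta B$. Put $F(\tau,u)=\chi(\tau)\psi(u)$.

If $v(t)$ is within $\eta$ of $C_1$, then $F(t,v(t))=0$. If it is within $\eta$
of $C_2$, then $\psi=1$ on $\bar B(v(t),R)$. So \eqref{pointwise} holds. Both
cases occur with positive measure in every neighborhood of $\bar t$. As $p_\tau$
is continuous, \eqref{hf} has essential oscillation $1$ at $\bar t$.

(b) Put $\Lambda=2\sup|h_0|/(R'-R)$ and
\[
F(\tau,u)=\sup_{s\in S}\big\{-h_0(s)-K|\tau-s|-\Lambda(|u-v(s)|-R)_+\big\}.
\]
This function is Lipschitz. For $t\in S$, the choice $s=t$ gives
$F(t,u)\ge-h_0(t)$ when $|u-v(t)|\le R$. At $(\tau,u)=(t,v(t))$ every term is at
most $-h_0(t)$. This follows from the hypothesis if $|v(t)-v(s)|\le R'$, and from
the choice of $\Lambda$ otherwise. So $F(t,v(t))=-h_0(t)$ and \eqref{pointwise}
holds. By \eqref{hf}, $h=p_\tau+h_0$. Both $h$ and $h_0$ have approximate
derivative zero a.e., and $p_\tau(T)=0$. Hence $p_\tau\equiv0$.
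\end{proof}

The next example shows that $R>R_*$ does not imply optimality with respect to
ordinary changes of time.

\begin{example}\label{ex:shift}
Let $T=1$, $0<R<1$ and $v(t)=\sin(1/(t-\frac12))$. All cluster sections are
connected, so $R_*(v)=0$. The function
\[
F(\tau,u)=-(\tau-\tfrac12)^2\,(|u-v(\tau)|-R)_+,\qquad F(\tfrac12,u)=0,
\]
is locally Lipschitz, and $v$ is a minimum of radius $R$ for $(P_F)$ with cost
$0$. Let $\vartheta$ be any increasing homeomorphism of $[0,1]$ that moves
$\frac12$. Near $\frac12$ the control $v\circ\vartheta$ is continuous, while $v$
sweeps $[-1,1]$. So $|v\circ\vartheta-v|>R$ on a set of positive measure, and
$v\circ\vartheta$ has negative cost.
\end{example}

Below the threshold, the Hamiltonian can be far from piecewise constant, even for
polynomial data.

\begin{example}\label{ex:inj}
In $(P_F)$ take $n=1$, $F(\tau,u)=\tau u$ and $R<1$, and add the constraint
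$u\in\{0,1\}$. Let $v=1_A$, where both $A$ and $A^c$ have positive measure in
every interval. Then $R_*(v)=1$, and $v$ is the only admissible control within
radius $R$ of itself. Put $a(t)=|A\cap[0,t]|$. The adjoint equation gives
$p_\tau=a-a(T)$, so
\[
h(t)+a(T)=\begin{cases}a(t),&t\notin A,\\ a(t)-t,&t\in A.\end{cases}
\]
On $(0,T]$ the first branch is positive and strictly increasing, and the second
is negative and strictly decreasing. Thus $h$ never takes the same value twice,
although $\ap\dot h=0$ a.e.
\end{example}

\section{Conclusions}

For autonomous inclusions, the stratified necessary conditions can be
supplemented by the law $\ap\dot h=0$ under their usual hypotheses. When the
velocity is bounded and the inclusion is pseudo-Lipschitz around its cluster
points, the Hamiltonian can change only by jumps, and only at times when the
cluster set has a gap at least as large as the radius. This gives constancy above
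the critical radius $R_*$, also for nonsmooth mixed constraints with bounded
optimal control under WBCQ and calmness. Below $R_*$ constancy can fail for
smooth data. We have not classified the borderline case $R=R_*$, and for
unbounded velocities we have proved only the approximate law.

\end{document}
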